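# Matrix Completion in Polynomial Time at the Moment of Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for efficient matrix completion assume that the unknown matrix is incoherent, and they may ask for far more samples than the matrix at hand needs. In this paper we show that for small rank neither concession is necessary. Let $M$ be any rational $n\times n$ matrix of rank $r\le \log n/(\log\log n)^4$, and reveal its entries in random order. With probability tending to one, a polynomial-time algorithm recovers $M$ at the very first step at which the revealed entries determine it. We also identify this step: it is the first one at which no single row or column can be altered on its own. The resulting sharp threshold for the sampling rate is $1-n^{-1/g}$, where $g$ is the smallest number of nonzero entries of a nonzero vector in the row or column space. Neither the coherence nor the condition number appears. One technical contribution is a non-convex formulation whose approximate stationary points recover every rank-$r$ matrix on 99% of its rows and columns from one fixed set of $O(nr\log^2(2r))$ entries.

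## 1 Introduction

The matrix completion problem asks for a matrix $M\in\mathbb R^{m\times n}$ of low rank $r$, given its entries on a random set $\Omega$. Two questions arise for each $M$. How many entries make $M$ the only completion of rank at most $r$? How many more are needed to find it efficiently?

There are two main approaches to the second question. The first minimizes the nuclear norm [3, 4]. For an $n\times n$ matrix of coherence $\mu$, it is now known to succeed with $O(\mu rn\log n)$ entries [14, 25]. The second optimizes over a factorization $XY^T$. Sun and Luo [23] proved that a regularized factorization objective has no spurious stationary point in an incoherent neighborhood of $M$. Later work treated the global landscape [10], removed the regularizer [19], and came within a logarithmic factor of the convex bound [2].

These guarantees are optimal at best for the worst matrix of a given coherence. Coherence, however, has no bearing on whether a particular matrix is determined by its samples. Multiplying rows and columns by nonzero numbers does not affect uniqueness, yet it can raise $\mu r$ from $r$ to nearly $n$, where the bounds above say nothing. Rank minimization is NP-hard in general, so it has been unclear whether efficient algorithms can reach the point where the solution becomes unique.

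### 1.1 Our contributions

We show that they can, without a single extra entry, for every matrix of rank up to nearly $\log n$.

1) We determine when $M$ becomes unique. An obvious obstruction is a row or column whose samples would not determine it even if the rest of the matrix were known. With high probability, $M$ is unique as soon as the last such obstruction disappears (Theorem 3.1(a)). This gives a sharp threshold for each matrix in terms of its distance $g$. If $g\gg\log n$, the threshold is $(1+o(1))\,mn\log n/g$ entries (Corollary 3.1).

2) We give a polynomial-time algorithm that recovers $M$ at that same step (Theorem 3.1(b)). It needs neither $r$ nor $g$.

3) For every rank, we show that one set of $O(nr\log^2(2r))$ positions allows exact polynomial-time recovery of *all* rational $n\times n$ matrices of rank $r$ on 99% of their rows and columns (Theorem 3.2).

A $\mu$-incoherent $n\times n$ matrix has $g\ge n/(\mu r)$, so it needs at most $(1+o(1))\mu rn\log n$ entries. Often it needs far fewer. Consider $M_{ij}=\sum_{l\le r}z_l^{i+j}$ with distinct rational $z_l\in(0,1/2]$. Here $\mu r\ge 3n/4$. But a real exponential sum with $r$ terms has at most $r-1$ zeros, so $g=n-r+1$, and $(1+o(1))n\log n$ entries suffice.

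### 1.2 Related works

**Uniqueness.** For generic matrices, uniqueness is a property of the pattern $\Omega$. See [21], which also raises the question of algorithms near this limit, and [13] for random patterns. For arbitrary matrices, Yan et al. [25] prove uniqueness from $O(\mu_{\rm alg}rn\log n)$ entries, where $\mu_{\rm alg}$ is defined through supports of subspaces and satisfies $\mu_{\rm alg}r\ge n/g$. That result holds for all ranks and fields, but it comes with no efficient algorithm.

**Hitting times.** The model for Theorem 3.1(a) is the fact that a random graph becomes connected when its last isolated vertex disappears [1]. Analogues are known for generic rigidity [18] and for reconstructing points on a line [11].

**Coherent matrices.** Chen et al. [5] complete coherent matrices by sampling according to leverage scores. Wang, Zhang and Zhang [24] keep uniform sampling and learn row weights. Their estimates of the leverage scores need a sample size that grows with the condition number.

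**Partial completion.** The closest work is by Kelner, Li, Liu, Sidford and Tian [16]. They introduced completion on 99% of the rows and columns under a rank bound alone. For each fixed matrix they use $rm^{1+o(1)}$ samples, times factors polylogarithmic in the accuracy. They obtain full recovery under quantitative assumptions on the singular subspaces. We take from them the plan of completing most of the matrix and then repairing it with held-out samples. Their method is much faster than ours and tolerates noise.

### 1.3 Proof Overview and Techniques

**Basic idea: a seed.** Write $M=UV^T$. Suppose we know some rows of $U$ exactly, and they span $\mathbb R^r$ with enough redundancy. Then the other rows of $U$ and $V$ follow by solving linear systems. We show that this process finishes as soon as the obvious obstructions vanish. It remains to compute such a seed from a small fraction of the samples.

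**Geometry without incoherence.** We combine the log-determinant heuristic [8] with row and column weights that control leverage, as in [7, 24]. At a stationary point of the resulting objective, the error is tiny outside a few rows and columns. The proof rests on an inequality that holds for all matrices at once, so the iterations need no resampling.

**Finding the rows that matter.** At the threshold, the bound on the number of wrong rows is of order $rg\log(n/g)/\log n$. This can be too many, since $g$ rows may carry a whole direction of $M$. The logarithmic loss nearly disappears on a submatrix of size $g\log^2n$, but a random submatrix would miss those rows. We therefore pass once through the rows and keep those that the rows kept so far fail to explain.

**From few errors to none.** On the selected submatrix, a wrong row can fit its samples only if many of them lie in wrong columns. Small sets of rows and columns share few samples, so peeling removes all errors, as in the decoding of expander codes [22].

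### 1.4 Other Remarks

**Range of the rank.** Theorem 3.1(a) is false for some matrices of rank $O(\log n)$ (see Section 3), so its range is optimal up to powers of $\log\log n$. We do not know whether part (b) holds for larger ranks.

**Exact data.** The results concern noiseless entries. Without a quantitative assumption such as incoherence, an unobserved entry can be arbitrarily sensitive to the observed ones. The algorithm solves semidefinite programs and has large constants. We make no claim of practical efficiency.

### 1.5 Notations and organization

**Notations.** A *line* is a row or a column. A statement about matrices holds *off $s$ lines* if it holds after deleting at most $s$ lines in total. $M_{IJ}$ is a submatrix, $M_i$ is a row, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. A rational matrix has *height* $L$ if all numerators and denominators are at most $2^L$ in absolute value. A *$q$-sample* contains each element independently with probability $q$. Numerical constants are written $c,C,C_0,\dots$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $M$.

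**Organization.** Section 2 gives the formulation and the algorithms. Section 3 states the main results and reduces them to lemmas. The lemmas for Theorem 3.1 are proved in Sections 4 and 5, and those for Theorem 3.2 in the appendices.

## 2 Problem Formulation and Algorithms

### 2.1 Assumptions

**The matrix.** Let $n\le m\le\alpha n$ for a fixed $\alpha$. Let $M=UV^T$ have rank $r\ge1$, and let $u_i,v_j\in\mathbb R^r$ be the rows of $U$ and $V$.

**Definition 2.1.** A family of vectors is *$h$-spanning* if every nonzero linear functional is nonzero on at least $h$ of its members. The *distance* $g$ of $M$ is the largest integer for which both $\{u_i\}$ and $\{v_j\}$ are $g$-spanning.

Thus $g$ is the smallest support size of a nonzero vector in the row or column space.

Given a family of rank at most $r$, remove a maximal independent subfamily, and do this $g$ times. Following [20], we call the removed vectors a *$g$-certificate*. It has at most $rg$ members. A functional that is nonzero on some member outside the certificate is nonzero on at least $g$ members inside it. We fix index sets $A$ and $B$ of $g$-certificates of $\{u_i\}$ and $\{v_j\}$. Both certificates are $g$-spanning.

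The next fact is a version of matroid sampling [15].

**Claim 2.1.** *Keep each member of an $h$-spanning family in dimension at most $r$ independently with probability at least $1-e^{-t}$. The kept vectors fail to span with probability at most $e^{-th}(1+th)^r$.*

*Proof.* Let each member arrive at rate one. Until the arrived vectors span, at least $h$ members lie outside their span, so its dimension grows at rate at least $h$. The failure probability is thus at most $\Pr[\mathrm{Poisson}(th)<r]\le e^{-th}(1+th)^r$. ∎

**Random sampling model.** The entries are revealed in uniformly random order. We compare two times.

- $\tau_{\rm uniq}$ is the first step at which $M$ is the only real matrix of rank at most $r$ with the revealed entries.
- $\tau_{\rm loc}$ is the first step at which the $v_j$ at the revealed positions of each row span $\mathbb R^r$, and so do the $u_i$ at the revealed positions of each column.

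Always $\tau_{\rm uniq}\ge\tau_{\rm loc}$. Indeed, if the condition fails in row $i$, we may add to $u_i$ a nonzero vector orthogonal to those $v_j$.

In the analysis, each position has an independent rate-one Poisson clock and is revealed at its first ring. Choose a rational $q$ with $O(\log n)$ bits, and define $\Lambda,w,s$, so that
$$\Lambda=-g\log(1-q)\in\Big[\frac{\log n}{101},\frac{\log n}{100}\Big],\qquad w=qg,\qquad s=\varepsilon g. \tag{1}$$
Here $\varepsilon$ is a small rational numerical constant. Let $\Omega_k$ be the set of positions that ring during $((k-1)\Lambda/g,\ k\Lambda/g]$. These *batches* are independent $q$-samples.

An algorithm can produce $\Omega_1,\dots,\Omega_8$ with the correct joint law from the order alone. It draws eight $q$-samples of an abstract set of size $mn$. It lists their union by the first sample containing each element, breaking ties at random. It then identifies this list with the first revealed positions.

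### 2.2 Problem formulation

We first formulate the problem of completing a matrix off $s$ lines, for a general budget $s$. Put
$$C_1=2\cdot10^5,\qquad \rho=\lfloor s/C_1\rfloor,\qquad \theta=r/\rho,\qquad K=2500r.$$
We allow factorizations $W=XY^T$ of any width and work with their Gram matrices. Call
$$\Gamma=\begin{pmatrix}P&W\\W^T&Q\end{pmatrix}=\begin{pmatrix}X\\Y\end{pmatrix}\begin{pmatrix}X\\Y\end{pmatrix}^T$$
*feasible* if $\mathcal P_\Omega W=\mathcal P_\Omega M$. The other variables are weights $a_i,b_j\in(0,1]$, with diagonal matrices $D_a,D_b$, and a scale $0<\zeta\le\zeta_{\max}$. Write $\hat P=\zeta D_aPD_a$ and $\hat Q=\zeta D_bQD_b$. The objective is
$$\Psi=\log\det(I+\hat P)+\log\det(I+\hat Q)-\theta\sum_i\log a_i^2-\theta\sum_j\log b_j^2-2K\log_2\zeta. \tag{2}$$

The *leverage* $\lambda$ of a row or column is its diagonal entry in $\hat P(I+\hat P)^{-1}$ or $\hat Q(I+\hat Q)^{-1}$. Let $\nu$ be the sum of all leverages. Up to an additive constant, the linearization of $\Psi$ in $\Gamma$ is
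$$\phi(\Gamma')=\operatorname{tr}\big((I+\hat P)^{-1}\hat P'\big)+\operatorname{tr}\big((I+\hat Q)^{-1}\hat Q'\big),\qquad\text{with }\phi(\Gamma)=\nu.$$

### 2.3 Algorithms

The first algorithm is a local search on (2).

> **Algorithm 1** (PARTIAL, with pattern $\Omega$ and budget $s$)
>
> If $s$ is at least the number of lines, return $0$. Otherwise let $\zeta_{\max}$ be the least power of two above $r2^{2L+1}$. Start from $W=\mathcal P_\Omega M$, with $P$ and $Q$ equal to $mn2^L$ times the identity, unit weights and $\zeta=1$. Apply the following moves as long as one is available.
>
> 1. Halve the weight of a line with $\lambda>4\theta$.
> 2. Double the weight of a line with weight below $1$ and $\lambda<\theta/8$.
> 3. Halve $\zeta$ if $\nu>8K$. Double it if $\nu<K$ and $\zeta<\zeta_{\max}$.
> 4. Minimize $\phi$ over feasible $\Gamma'$ within additive error $1$. Move to the result if its value is at most $\nu-1$.
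>
> Replace each entry of $W$ by the fraction of height $L$ at distance less than $2^{-2L-1}$, or by $0$ if there is none. Return this matrix.

The second algorithm selects the rows that matter. Its input is a block $Z_{IJ}$ of rank at most $r$ and two batches.

> **Algorithm 2** (SELECT, with batches $\Omega',\Omega''$)
>
> Let $R$ consist of $J^c$ and a $g$-certificate of the columns of $Z_{IJ}$. Set $S=\emptyset$. For each $i\in I$ in turn:
>
> 1. Let $Z'$ be the output of PARTIAL on $S\times R$ with $\Omega'$ and budget $s$.
> 2. Find $I'\subseteq S$ and $J'\subseteq R$ minimizing
> $$f(I',J')=\operatorname{rank}Z'_{I'J'}+\frac{|S\setminus I'|}{2g}+\frac{r\,|R\setminus J'|}{s}.$$
> Let $\mathcal M$ be the row space of $Z'_{I'J'}$, extended by zeros to $R$.
> 3. Row $i$ *passes* if some vector in $\mathcal M$ matches $M_i$ at all but at most $w/10$ of the positions of $\Omega''$ in $\{i\}\times R$. If it does not pass, add $i$ to $S$.
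>
> Return $I^c\cup S$.

The third algorithm produces a list of candidate seeds.

> **Algorithm 3** (SEED, with parameters $r,g$)
>
> *Dense case: $g\le\log n/(1000\log\log n)$.* Grow a nonsingular minor $M_{I_0J_0}$ to size $r$. At each step add the lexicographically first pair $(i,j)$ for which the larger minor lies in $\Omega_1$ and is nonsingular. Return the rows $i$ with $\{i\}\times J_0\subseteq\Omega_1$ and the vectors $M_{iJ_0}M_{I_0J_0}^{-1}$.
>
> *Sparse case: all other $g$.*
>
> 1. **Clean.** Let $Z$ be the output of PARTIAL with $\Omega_1$ and budget $g\log n$. While $Z$ has a nonsingular minor of size $r+1$, delete its lines. Then scan the remaining rows. If a row has a position of $\Omega_2$ in a remaining column where $Z\ne M$, delete the row and one such column. Let $I\times J$ be what is left.
> 2. **Select.** Obtain rows $S^*$ from SELECT with $\Omega_3,\Omega_4$. Obtain columns $R^*$ from its transpose with $\Omega_5,\Omega_6$.
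> 3. **Factor.** Let $Z^*$ be the output of PARTIAL on $S^*\times R^*$ with $\Omega_7$ and budget $s$. In each of $n$ trials, draw $r$ random rows $I_0$ and $r$ random columns $J_0$ of $Z^*$. If $Z^*_{I_0J_0}$ is nonsingular, set $U'=Z^*_{S^*J_0}(Z^*_{I_0J_0})^{-1}$ and $V'^T=Z^*_{I_0R^*}$, and perform Step 4.
> 4. **Peel.** A position of $\Omega_8$ in $S^*\times R^*$ *agrees* if $\langle u'_i,v'_j\rangle=M_{ij}$. Delete a row if the $v'_j$ at its agreeing positions in remaining columns can be made non-spanning by removing at most $w/10$ of them. Treat columns likewise. When no line can be deleted, add the remaining rows and their vectors $u'_i$ to the list.

*Propagation* starts from a set of rows with known vectors. A line becomes known when the vectors of the known lines that meet it at revealed positions span $\mathbb R^r$. Its own vector is then found from a linear system.

> **Algorithm 4** (COMPLETE)
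>
> For all $r,g\le n$, run SEED and propagate from each member of its list, using all revealed entries. Abandon any run that lacks samples or exceeds a fixed polynomial time bound. Among the resulting matrices that match every revealed entry, return one of least rank.

## 3 Main Results

**Theorem 3.1 (Exact recovery at the hitting time).** *Let $M$ be any real $m\times n$ matrix with $n\le m\le\alpha n$ and rank $1\le r\le\log n/(\log\log n)^4$. With high probability:*

*(a) $\tau_{\rm uniq}=\tau_{\rm loc}$.*

*(b) If $M$ is rational of height $L$, then for every $k\ge\tau_{\rm uniq}$, Algorithm 4 returns $M$ from $L$ and the first $k$ entries. Its running time is polynomial in $n$ and $L$.*

**Corollary 3.1 (Sharp threshold).** *Let $M$ be as above, with distance $g$. Fix $\delta\in(0,1)$, and observe each entry independently with probability $1-e^{-t}$.*

*If $t\le(1-\delta)\log n/g$, then w.h.p. there is another completion of rank at most $r$. If $t\ge(1+\delta)\log n/g$, then w.h.p. there is none, and a rational $M$ is recovered in polynomial time.*

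*Remark.* Part (a) fails for $m=n$ and $r=\lceil100\log n\rceil$. Take $U,V$ generic. The local condition then says that each line has $r$ revealed entries, so $\tau_{\rm loc}\le1.5rn$ w.h.p. by the Chernoff bound. The matrices of rank $r$ form a manifold of dimension $r(2n-r)$, so the constant rank theorem gives $\tau_{\rm uniq}\ge r(2n-r)$.

The second theorem has no restriction on the rank or the shape.

**Theorem 3.2 (Partial recovery of all matrices at once).** *Let $\Omega$ be a $q$-sample of an $m\times n$ array, let $N=m+n$, and suppose that*
$$qs\ \ge\ C_0\,r\big(\log(2+N/s)+\log^2(2r)\big). \tag{3}$$
*With probability at least $1-1/N$, the following hold on the array and on each of its subarrays.*

*(a) Any two real matrices of rank at most $r$ that agree on $\Omega$ agree off $s$ lines.*

*(b) For every $L$ and every matrix $M$ of rank at most $r$ and height $L$, Algorithm 1 runs in time polynomial in $N$ and $L$, and its output equals $M$ off $s$ lines.*

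Taking $m=n$ and $s=n/100$ gives the sample size $O(nr\log^2(2r))$.

### 3.1 Proof of Theorem 3.1 and main lemmas

Call a set of rows a *seed* if its vectors $u_i$ are $(g/4)$-spanning. The first lemma finds a seed early. The second shows that a seed is enough. Both assume the conditions of Theorem 3.1.

**Lemma 3.1.** *With high probability:*

*(a) There is a seed, determined by $M$ and $\Omega_1,\dots,\Omega_8$, with the following property. Every matrix of rank at most $r$ that agrees with $M$ on these batches has a factorization $U'V'^T$ of width $r$ with $u_i'=u_i$ on the seed.*

*(b) If $M$ has height $L$, Algorithm 3 with the true $r,g$ runs in polynomial time. Its list contains a seed with its correct vectors in a factorization $M=(M_{[m]J_0}M_{I_0J_0}^{-1})M_{I_0[n]}$.*

**Lemma 3.2.** *Let a set of rows be determined by the clocks up to time $8\Lambda/g$ and by independent coins. The probability that it is a seed, but propagation from it with the first $\tau_{\rm loc}$ entries misses some line, is $o(1)$. Moreover, w.h.p. these entries include $\Omega_1,\dots,\Omega_8$.*

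*Proof of Theorem 3.1.* Apply Lemma 3.2 to the seed of Lemma 3.1(a). Consider a completion of rank at most $r$ of the first $\tau_{\rm loc}$ entries. It has the same vectors as $M$ on the seed. It satisfies every linear system used in propagation, so it has the same vectors everywhere. This proves (a).

Next apply Lemma 3.2 to the first correct seed in the list of Lemma 3.1(b). The vectors computed from it belong to the stated factorization, so they have polynomial bit length. This run therefore ends in polynomial time and produces $M$. By (a), every other matrix that matches the revealed entries has larger rank. ∎

*Proof of Corollary 3.1.* The sample, put in random order, is distributed as the sequence revealed by time $t$. Let $t_{\rm loc}$ be the clock time of step $\tau_{\rm loc}$. Some vector in the row or column space has support of size $g$. Each of at least $n$ parallel lines needs a sample in that support. Together with Claim 2.1, this gives
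$$\Pr[t_{\rm loc}\le t]\le(1-e^{-tg})^n,\qquad \Pr[t_{\rm loc}>t]\le(m+n)e^{-tg}(1+tg)^r. \tag{4}$$
Since $r\log\log n=o(\log n)$, we get $t_{\rm loc}=(1+o(1))\log n/g$ w.h.p. Now apply Theorem 3.1. ∎

### 3.2 Proof of Theorem 3.2

Call $\Omega$ *regular* if every matrix $H=H_1+H_2$ with
$$\mathcal P_\Omega H=0,\qquad \operatorname{rank}H_1\le C_1r,\qquad\|H_2\|_*\le C_1r$$
satisfies $\|H\|_F^2\le r$ off $\rho$ lines. Padding with zeros shows that regularity passes to subarrays. In the next three statements, $r\le\rho\le N$.

**Lemma 3.3.** *If $q\rho\ge C_2r(\log(eN/\rho)+\log^2(2r))$, then a $q$-sample is regular with probability at least $1-1/N$.*

**Lemma 3.4 (Geometry).** *Let $\Omega$ be regular and $\operatorname{rank}M\le r$. If no move of Algorithm 1 is available, then $\zeta=\zeta_{\max}$ and $\|W-M\|_F\le\sqrt r/\zeta_{\max}$ off $C_1\rho$ lines.*

**Claim 3.1 (Sufficient descent).** *Each move lowers $\Psi$ by at least $\theta$, and Algorithm 1 runs in polynomial time.*

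*Proof of Theorem 3.2.* We may assume $s<N$. For large $C_0$, (3) gives $r\le\rho\le N$ and the hypothesis of Lemma 3.3. Suppose $\Omega$ is regular.

For (a), apply regularity to larger and larger multiples of the difference of the two matrices. One choice of lines must work for arbitrarily large multiples, so the difference vanishes off those lines.

For (b), Lemma 3.4 makes each entry of $W-M$ smaller than $2^{-2L-1}$ in absolute value off $s$ lines. Distinct fractions of height $L$ differ by at least $2^{-2L}$. Rounding, which is done by continued fractions, therefore returns the exact entries. ∎

## 4 Proof of Lemma 3.1

Section 4.1 settles the dense case. For the sparse case, Sections 4.2 and 4.3 show that $S^*$ and $R^*$ are small and $(g/2)$-spanning, and Section 4.4 extracts the seed. We write $\ell=\log\log n$ and take $n$ large.

### 4.1 Preliminary analysis

In the dense case, $1-q=e^{-\Lambda/g}\le(\log n)^{-9}$. Let $I_0\times J_0$ be the minor that the greedy rule would choose if all entries were available. The set $(I_0\cup A)\times J_0$ is fixed and has at most $2r^2g\le2\log^3n$ positions, so w.h.p. it lies in $\Omega_1$. The algorithm then makes the same choices, and the rows it returns include $A$. Any completion of rank at most $r$ has the same nonsingular minor. Hence it factors through that minor with the same vectors on $A$. This proves both parts.

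From now on we are in the sparse case. Since $\frac12\min\{\Lambda,g\}\le w\le\min\{\Lambda,g\}$,
$$\frac{\log n}{2000\,\ell}\le w\le\log n,\qquad r=O(w/\ell^3),\qquad g\to\infty. \tag{5}$$
Thus (3) holds on the whole array with budget $g\log n$. It also holds with budget $s$ on arrays with $O(g\log^2n)$ lines, because there its left side is $\varepsilon w$ and its right side is $O(r\ell^2)$.

**Claim 4.1.** *Take a $q$-sample of a $(g/2)$-spanning family in dimension at most $r$. Except with probability $\eta=e^{-w/10}$, it still spans after the removal of any set of at most $w/5$ members.*

*Proof.* We use the thinning argument of [6]. Discard each sampled member with probability $1/2$. If the conclusion fails, the thinned sample is non-spanning with probability at least $2^{-w/5}$. By Claim 2.1 with $t=q/2$, the failure probability is at most $2^{w/5}e^{-w/4}(1+w)^r$. This is at most $\eta$ by (5). ∎

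Note that $\eta$ decays faster than every power of $\log n$.

### 4.2 The cleaning step

**Proposition 4.1.** *With high probability, $|I^c|,|J^c|\le(r+1)g\log n$, and $Z_{IJ}=M_{IJ}$ off $s$ lines.*

*Proof.* By Theorem 3.2, w.h.p. the wrong entries of $Z$ are covered by $g\log n$ lines. Condition on such an $\Omega_1$. Every deletion removes one of these lines, and it removes at most $r+1$ rows and $r+1$ columns. This gives the size bounds.

Call a row *heavy* if it has at least $s/(4r)$ wrong entries in the remaining columns when it is scanned. Given the past, a heavy row survives with probability at most $\beta=e^{-\varepsilon w/(4r)}=e^{-\Omega(\ell^3)}$. At most $g\log n$ rows are deleted in the scan. So the expected number of heavy survivors is at most $\frac{\beta}{1-\beta}g\log n=o(s)$, and w.h.p. there are at most $s/2$.

The other rows of $(Z-M)_{IJ}$ span a space of dimension at most $2r$, and each has fewer than $s/(4r)$ nonzero entries. Their supports therefore lie in a common set of at most $s/2$ columns. ∎

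Let $T_0$ and $R_0$ be the exceptional rows and columns in Proposition 4.1. Let $\mathcal V$ be the span of the full rows $M_i$ with $i\in I\setminus T_0$.

**Claim 4.2.** *The set $R$ in Algorithm 2 has at most $g\log^2n$ elements. Every nonzero $d\in\mathcal V$ has at least $g-s$ nonzero entries in $R$.*

*Proof.* We have $|R|\le|J^c|+rg$. The vector $d$ has at least $g$ nonzero entries, so we are done if they all lie in $R\cup R_0$. Otherwise, form the same combination $d'$ of the rows of $Z_{IJ}$. It equals $d$ on $J\setminus R_0$, so it is nonzero on a column outside the certificate. Hence it is nonzero on $g$ columns of the certificate, and at most $s$ of these lie in $R_0$. ∎

### 4.3 The selection step

**Proposition 4.2.** *With high probability, Algorithm 2 runs in polynomial time, $|S^*|\le g\log^2n$, and $\{u_i:i\in S^*\}$ is $(g/2)$-spanning. The same holds for $R^*$ and $\{v_j\}$.*

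*Proof.* By symmetry we treat the rows. Condition on $\Omega_1,\Omega_2$, and stop the process if $|S|$ exceeds $6r^2g$.

The part of $\Omega_3$ in a row is first used after that row joins $S$. The successive row patterns are therefore independent $q$-samples of $R$. Extend them by dummy rows to an array with $6r^2g$ rows. Theorem 3.2 applies to all matrices and all subarrays at once. So w.h.p. every $Z'$ equals $M_{SR}$ off $s$ lines. We also stop the process if this fails.

*The meaning of $\mathcal M$.* Fix an iteration, and let $T',R'$ be the exceptional rows and columns of $Z'$. Deleting them shows that $\min f\le2r$. Hence
$$\dim\mathcal M\le2r,\qquad|S\setminus I'|\le4rg,\qquad|R\setminus J'|\le2s.$$
Put $R''=R'\cup(R\setminus J')$, so that $|R''|\le3s$. By Claim 4.2,
$$\text{every nonzero vector of }\mathcal V\text{ has at least }g/2\text{ nonzero entries in }R\setminus R''. \tag{6}$$
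Let $E\subseteq\mathcal V$ be the span of the rows $M_k$ with $k\in I'\setminus(T'\cup T_0)$.

By minimality of $f$, deleting fewer than $2g$ rows from $Z'_{I'J'}$ does not lower its rank. So $\mathcal M$ and $E$ have the same restriction to $R\setminus R''$. This remains true if up to $g$ further rows are left out of the definition of $E$. By (6), restriction is injective on $\mathcal V$, so leaving them out does not change $E$. We conclude:

(i) A functional that is nonzero on $E$ is nonzero on more than $g$ of the rows in $S$.

(ii) All but at most $5rg$ of the rows in $S$ lie in $E$.

The part of $\Omega_4$ in the current row $i$ is independent of $\mathcal M$, $E$ and $R''$.

*Rows in $E$ pass.* If $M_i\in E$, row $i$ passes unless it has more than $w/10$ samples in $R''$. This is impossible when $q\ge30\varepsilon$, since then $3s\le w/10$. When $q<30\varepsilon$ we have $w\ge\Lambda/2$, and the Chernoff bound gives probability at most $(30e\varepsilon)^{w/10}$. We choose $\varepsilon$ so small that this is at most $n^{-2}$. Thus w.h.p. every row that joins $S$ lies outside the current $E$.

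*Few rows join $S$.* Maintain a partition of $S$ into $5rg+1$ linearly independent sets, some possibly empty. By (ii), one of them lies in $E$, so a new row can be added to it. Therefore $|S|\le r(5rg+1)\le6r^2g$. The process is never stopped for its size, and $|S^*|\le g\log^2n$.

*Rows outside $E$ rarely pass.* Call row $i$ *missed* if $i\notin T_0$, $M_i\notin E$, and the row passes. In that case some nonzero vector of $E+\mathbb RM_i$ is nonzero on at most $w/10$ sampled positions in $R\setminus R''$. By (6), these coordinates, viewed as functionals on $E+\mathbb RM_i$, form a $(g/2)$-spanning family. Claim 4.1 bounds the probability of a miss by $\eta$. Since $|A|\le rg$, w.h.p. at most $s$ rows of $A$ are missed.

Now take a nonzero functional on the row space of $M$. It is nonzero on at least $g-2s\ge g/2$ rows of $A$ that are neither missed nor in $T_0$. If all of them are in $S^*$, we are done. Otherwise one of them passed, and so it lay in $E$ at that time. By (i), the functional is nonzero on more than $g$ rows of $S$.

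*Running time.* Let $\varrho$ be the column rank function of the matrix $[\mathrm{Id},Z']$. Then
$$\operatorname{rank}Z'_{I'J'}=\varrho\big((S\setminus I')\cup J'\big)-|S\setminus I'|.$$
So $f$ is submodular in $(S\setminus I')\cup J'$ and can be minimized in polynomial time [12]. With high probability each row has at most $\log^4n$ positions of $\Omega_4$ in $R$. The values of a vector of $\mathcal M$ on any set of positions are determined by at most $2r$ of those positions. The test therefore needs only $(\log n)^{O(r)}=n^{o(1)}$ linear systems. ∎

### 4.4 The peeling step

Let $S^*,R^*$ be any sets that have the size and spanning properties of Proposition 4.2 and are independent of $\Omega_7,\Omega_8$. All lines and positions below are in $S^*\times R^*$.

Call a line *weak* if the true vectors at its $\Omega_8$-positions can be made non-spanning by removing at most $w/5$ of them. A set of lines *encloses* a position if it contains both its row and its column.

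**Claim 4.3.** *With high probability, at most $s$ lines are weak, and any $x$ lines with $1\le x\le5s$ enclose fewer than $xw/20$ positions of $\Omega_8$.*

*Proof.* By Claim 4.1, the expected number of weak lines is at most $2\eta g\log^2n=o(s)$. A set of $x$ lines encloses at most $x^2/4$ positions. By the Chernoff bound, the second statement fails with probability at most
$$\sum_{x\le5s}\Big[\frac{2eg\log^2n}{x}\Big(\frac{5ex}{g}\Big)^{w/20}\Big]^x\le\sum_{x\ge1}\Big[10e^2\log^2n\,(25e\varepsilon)^{w/20-1}\Big]^x=o(1).\qquad∎$$

*Proof of Lemma 3.1(b).* With high probability $Z^*=M_{S^*R^*}$ off $s$ lines. Call a trial *good* if its rows and columns avoid these lines and give bases of $\{u_i\}$ and $\{v_j\}$. Each successive draw has at least $g/2-s$ suitable choices. So a trial is good with probability at least $(3\log^2n)^{-2r}=n^{-o(1)}$, and w.h.p. some trial is good.

Fix a good trial and use the factorization of $M$ named in the lemma. Call a line *wrong* if its vector in $U',V'$ is not the true one. At most $s$ lines are wrong.

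Let $X_0$ be the set of wrong or weak lines, so $|X_0|\le2s$. Any other line that is deleted has more than $w/10$ positions in lines that belong to $X_0$ or were deleted before it. Suppose $\lceil2s\rceil$ such lines are deleted. The first $\lceil2s\rceil$ of them and $X_0$ form $x\le2\lceil2s\rceil\le5s$ lines that enclose more than $xw/20$ positions. This contradicts Claim 4.3. So at most $4s$ lines are deleted, and the remaining rows form a seed.

A remaining wrong row has more than $w/10$ agreeing positions in remaining wrong columns. Otherwise its agreeing positions in correct columns would span, and they would force $u'_i=u_i$. The same holds for columns. If $x\ge1$ wrong lines remained, they would enclose more than $xw/20$ positions. So none remains.

With high probability every line has at most $\log^4n$ positions of $\Omega_8$. Each deletion test can then be made by enumerating the $n^{o(1)}$ subspaces spanned by fewer than $r$ of the vectors involved. ∎

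*Proof of Lemma 3.1(a).* Take $S^*=A$ and $R^*=B$, and peel with the true factors. As above, the remaining rows form a seed.

Let $M'$ have rank at most $r$ and agree with $M$ on $\Omega_7\cup\Omega_8$. By Theorem 3.2(a), $M'_{AB}=M_{AB}$ off $s$ lines. The block where they agree has rank $r$. Hence $M'=U'V'^T$ for factors that equal $U,V$ on the lines of that block.

Every position of $\Omega_8$ agrees with $U',V'$. Each row that survived the peeling has true vectors that still span after the removal of any $w/10$ of them. So a surviving wrong row has more than $w/10$ positions in surviving wrong columns, and the same holds for columns. By Claim 4.3, no surviving line is wrong. ∎

## 5 Proof of Lemma 3.2

Put $t_1=0.95\log n/g$. By (4), w.h.p. $t_{\rm loc}>t_1$. Since $10\Lambda/g\le0.1\log n/g$, the first $\tau_{\rm loc}$ entries then include $\Omega_1,\dots,\Omega_{10}$.

We first enlarge the seed. By Claim 2.1, a given column fails to become known from the seed and $\Omega_9$ with probability at most $e^{-\Lambda/4}(1+\Lambda)^r=n^{-\Omega(1)}$. By Markov's inequality, w.h.p. this happens for at most $g/100$ columns of $B$. So we obtain a known $0.99g$-spanning set $J_1$ of columns. In the same way, $J_1$ and $\Omega_{10}$ give a known $0.99g$-spanning set $I_1$ of rows. Condition on everything up to time $10\Lambda/g$.

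Call a row $i\notin I_1$ *late* if the $v_j$ at the positions of $\{i\}\times J_1$ that ring during $(10\Lambda/g,t_1]$ do not span. Define late columns $j\notin J_1$ in the same way, using $I_1\times\{j\}$. Every line that is not late is known by time $t_1$. The interval has length at least $0.85\log n/g$. By Claim 2.1, each line is late with probability at most
$$n^{-0.99\cdot0.85}(1+\log n)^r\le n^{-0.8}.$$

For a row $i$, let $B_i$ be the $r$ columns at which the span of its revealed vectors grows, over the whole process. If $i\notin I_1$, then $B_i$ and the lateness of $i$ depend only on the clocks of row $i$. The lateness of a column depends only on clocks in the rows $I_1$. These are independent. Therefore
$$\Pr[\text{some late row }i\text{ has a late column in }B_i]\le m\cdot n^{-0.8}\cdot r\,n^{-0.8}=o(1).$$

By the definition of $\tau_{\rm loc}$, every position of $\{i\}\times B_i$ has been revealed at that step. So w.h.p. every late row becomes known from columns that are not late. All rows are now known, and the definition of $\tau_{\rm loc}$ then makes all columns known. ∎

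## Appendix A Proof of Lemma 3.3

We start with an estimate for factors with bounded rows. Bounds of this type appear in [9]. The proof is a PAC-Bayesian margin argument in the style of [17].

**Proposition A.1.** *Fix sets $S,R$ of at most $\rho$ rows and columns, $\delta\in(0,1/2]$ and $u\ge0$. With probability at least $1-e^{-u}$, every matrix $H_{ij}=\langle x_i,y_j\rangle$ on $S\times R$ that vanishes on $\Omega$ and has $\|x_i\|,\|y_j\|\le1$ satisfies*
$$\|H\|_F^2\le C\Big(\delta^2\rho^2+\frac{\rho\log^2(1/\delta)+u}{q}\Big).$$

*Proof.* Restrict $\Omega$ to $S\times R$. Fix $\gamma=2^{-k}$ with $0\le k\le\lceil\log_2(1/\delta)\rceil$, and put $D=\lceil C\gamma^{-2}\log(1/\delta)\rceil$. For vectors $\tilde x_i,\tilde y_j\in\mathbb R^D$ define
$$\Delta=\{(i,j):|\langle\tilde x_i,\tilde y_j\rangle|\ge D\gamma/2\},\qquad F=q|\Delta|/2-|\Delta\cap\Omega|.$$
For fixed vectors, $\mathbb E_\Omega e^F\le1$, because $e^{q/2}(1-q+q/e)\le1$. Let $\pi_0$ be the law of independent standard Gaussian vectors. Except with probability $e^{-u-k-2}$, we have $\mathbb E_{\pi_0}e^F\le e^{u+k+2}$. The variational formula for relative entropy then gives
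$$\mathbb E_\pi F\le\mathrm{KL}(\pi\|\pi_0)+u+k+2\qquad\text{for every law }\pi. \tag{7}$$
Also $|\Omega|\le2q\rho^2+u+1$ except with probability $e^{-u-1}$. These failure probabilities sum to less than $e^{-u}$.

Given $H$, let $\pi$ be the law of $\tilde x_i=Gx_i+\xi_i$ and $\tilde y_j=Gy_j+\xi_j'$. Here the matrix $G$ and the vectors $\xi_i,\xi'_j$ have independent standard Gaussian entries. By convexity,
$$\mathrm{KL}(\pi\|\pi_0)\le\tfrac12\mathbb E\Big[\sum_i\|Gx_i\|^2+\sum_j\|Gy_j\|^2\Big]\le D\rho.$$
The quantity $\langle\tilde x_i,\tilde y_j\rangle/D$ averages $D$ independent products of Gaussians of variance at most $2$, and its mean is $H_{ij}$. By Bernstein's inequality, it deviates from $H_{ij}$ by $\gamma/2$ or more with probability at most $\delta^2\le1/4$.

Let $n_k$ count the entries with $|H_{ij}|\ge\gamma$. Then $\mathbb E_\pi|\Delta|\ge3n_k/4$ and $\mathbb E_\pi|\Delta\cap\Omega|\le\delta^2|\Omega|$. By (7),
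$$\tfrac38\,q\,n_k\le\delta^2|\Omega|+D\rho+u+k+2.$$
Substitute this into $\|H\|_F^2\le\delta^2\rho^2+4\sum_k4^{-k}n_k$. ∎

*Proof of Lemma 3.3.* There are at most $(eN/\rho)^{2\rho}$ pairs $S,R$. Take $u=3\rho\log(eN/\rho)$, and let $\delta$ be a small constant times $r^{-1/2}$. With probability at least $1-1/N$, Proposition A.1 holds for all pairs. Its bound is then at most $c\rho^2/r$, where $c$ can be made as small as we wish by increasing $C_2$.

*Step 1.* We show that every $H$ vanishing on $\Omega$ satisfies
$$\|H\|_F^2\le200^2\,c\,\|H\|_*^2/r\qquad\text{off }\rho/100\text{ lines}, \tag{8}$$
where the nuclear norm is that of the whole matrix. Scale $H$ so that $\|H\|_*=\rho/200$. Write $H=XY^T$ with $\|X\|_F^2=\|Y\|_F^2=\rho/200$. Delete the at most $\rho/100$ lines whose factor has norm above $1$.

The remaining squared norm is $\sum\omega_i\omega_j'\bar H_{ij}^2$. Here $\omega_i=\|x_i\|^2$, $\omega'_j=\|y_j\|^2$, and $\bar H$ is formed by normalizing the nonzero $x_i,y_j$. The matrix $\bar H$ also vanishes on $\Omega$. The expression is bilinear in $\omega,\omega'$, which have entries in $[0,1]$ and sums at most $\rho$. Under these constraints it is maximized at indicators of sets of size at most $\rho$. So it is at most $c\rho^2/r$, which is (8).

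*Step 2.* Let $H=H_1+H_2$ be as in the definition of regularity. Choose weights in $(0,1]$ that minimize
$$\log\big(r+\|D_aHD_b\|_F^2\big)-\frac2\rho\Big(\sum_i\log a_i^2+\sum_j\log b_j^2\Big). \tag{9}$$
A minimizer exists, since (9) tends to infinity when a weight tends to zero. Put $\tilde H=D_aHD_b$ and $h=\|\tilde H\|_F$.

If $a_i<1$, differentiating in $\log a_i^2$ gives $\|\tilde H_i\|^2=2(r+h^2)/\rho$. So at most $\rho/2$ rows have weight below $1$, and the same holds for columns. It remains to prove $h^2\le r$.

Suppose $h^2>r$. The singular values of $\tilde H$ after the first $C_1r$ sum to at most $\|D_aH_2D_b\|_*\le C_1r$. Hence
$$\|\tilde H\|_*\le\sqrt{C_1r}\,h+C_1r\le2C_1\sqrt r\,h.$$
For small $c$, (8) gives $\|\tilde H\|_F^2\le h^2/16$ off $\rho/100$ lines. Divide the weights of those lines by $4$. The squared norm falls to at most $h^2/8$, so (9) changes by at most $\log(9/16)+(\log16)/50<0$. This contradicts minimality. ∎

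## Appendix B Proof of Lemma 3.4

Since Moves 1–3 are unavailable, all leverages are at most $4\theta$ and $\nu\le8K$. At most $8\nu/\theta\le160000\rho$ lines have weight below $1$. Put
$$\hat X=\sqrt\zeta D_aX,\qquad\hat Y=\sqrt\zeta D_bY,\qquad\hat M=\zeta D_aMD_b,\qquad H=\hat M-\hat X\hat Y^T.$$
The matrix $H$ vanishes on $\Omega$.

**The error is bounded off few lines.** Split $\hat X=X_1+X_2$ into the parts with singular values above $1$ and at most $1$. Split $\hat Y$ likewise. The number $\nu$ is the sum of $\sigma^2/(1+\sigma^2)$ over the singular values $\sigma$ of $\hat X$ and $\hat Y$. Therefore
$$\operatorname{rank}X_1+\operatorname{rank}Y_1\le2\nu,\qquad\|X_2Y_2^T\|_*\le\tfrac12(\|X_2\|_F^2+\|Y_2\|_F^2)\le\nu.$$
So $H$ is the sum of a matrix of rank at most $r+16K$ and a matrix of nuclear norm at most $8K$.

By regularity there are rows $S$ and columns $R$ with $|S|+|R|\le\rho$ such that setting them to zero gives a matrix $H'$ with $\|H'\|_F^2\le r$. Deleting also the lines of weight below $1$, we get $\|W-M\|_F\le\sqrt r/\zeta$ off $C_1\rho$ lines.

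**A descent direction.** Suppose $\zeta<\zeta_{\max}$. Then $\nu\ge K$. We show that Move 4 is available. Define
$$F=(I+\hat P)^{-1/2}(\hat X\hat Y^T+H')(I+\hat Q)^{-1/2}.$$
Write $F=F_1F_2^T$ with $\|F_1\|_F^2=\|F_2\|_F^2=\|F\|_*$. Take $(I+\hat P)^{1/2}F_1$ and $(I+\hat Q)^{1/2}F_2$ as the new scaled factors. Their product is $\hat X\hat Y^T+H'$, and $H'$ vanishes on $\Omega$. They therefore define a feasible $\Gamma'$ with $\phi(\Gamma')=2\|F\|_*$.

To bound $\|F\|_*$, consider
$$\mathcal L=\{(x,\hat X^Tx):x\in\mathbb R^m\},\qquad\mathcal R=\{(y,\hat Y^Ty):y\in\mathbb R^n\},\qquad\mathcal B=\begin{pmatrix}H'&0\\0&I\end{pmatrix}.$$
Let $\Pi$ denote orthogonal projection. The columns of $\binom{I}{\hat X^T}(I+\hat P)^{-1/2}$ are an orthonormal basis of $\mathcal L$, and similarly for $\mathcal R$. Hence $\|F\|_*=\|\Pi_{\mathcal L}\mathcal B\Pi_{\mathcal R}\|_*$.

The upper diagonal block of $\Pi_{\mathcal L}$ has diagonal entries $1-\lambda_i$, and the lower one has trace at most $\nu$. The same holds for $\mathcal R$. Thus
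$$\|\Pi_{\mathcal L}\mathcal B\|_F^2,\ \|\mathcal B\Pi_{\mathcal R}\|_F^2\le r+\nu\le9K. \tag{10}$$

Let $\mathcal L_0\subseteq\mathcal L$ be given by $x_S=0$, and let $\mathcal L_1$ be its orthogonal complement in $\mathcal L$. Define $\mathcal R_0,\mathcal R_1$ likewise. Then
$$\Pi_{\mathcal L}\mathcal B\Pi_{\mathcal R}=\Pi_{\mathcal L_0}\mathcal B\Pi_{\mathcal R_0}+\Pi_{\mathcal L_1}\mathcal B\Pi_{\mathcal R}+\Pi_{\mathcal L_0}\mathcal B\Pi_{\mathcal R_1}.$$
On $\mathcal L_0\times\mathcal R_0$, the bilinear form $\mathcal B$ equals $x^T(H+\hat X\hat Y^T)y=x^T\hat My$. So the first term has rank at most $r$. By (10), its nuclear norm is at most $3\sqrt{rK}$.

For the second term, let $E_S$ be the projection onto the coordinates in $S$. We have $E_S\mathcal B=0$, $\Pi_{\mathcal L_0}E_S=0$ and $\dim\mathcal L_1=|S|$. Consequently,
$$\|\Pi_{\mathcal L_1}(I-E_S)\|_F^2=|S|-\operatorname{tr}(\Pi_{\mathcal L}E_S)=\sum_{i\in S}\lambda_i\le4\theta\rho=4r.$$
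The second term is the product of $\Pi_{\mathcal L_1}(I-E_S)$ and $\mathcal B\Pi_{\mathcal R}$. By (10), its nuclear norm is at most $6\sqrt{rK}$. The third term is bounded in the same way.

Altogether $\phi(\Gamma')\le30\sqrt{rK}=0.6K\le\nu-2$. So Move 4 is available, a contradiction. ∎

## Appendix C Proof of Claim 3.1

By the matrix determinant lemma, multiplying the squared weight of a line by $c$ multiplies the corresponding determinant in (2) by $1+(c-1)\lambda$. So Move 1 changes $\Psi$ by at most $-3\theta+\theta\log4\le-\theta$. Move 2 changes it by at most $3\theta/8-\theta\log4\le-\theta$.

For $x\ge0$,
$$\log\frac{1+2x}{1+x}\le\frac x{1+x},\qquad\log\frac{1+x/2}{1+x}\le-\frac{x}{2(1+x)}.$$
Thus doubling $\zeta$ raises the sum of the log-determinants by at most $\nu$, and halving $\zeta$ lowers it by at least $\nu/2$. In both cases Move 3 lowers $\Psi$ by at least $K$. By concavity of $\log\det$, Move 4 lowers $\Psi$ by at least $1\ge\theta$.

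The initial value of $\Psi$ is polynomial in $N$ and $L$. The first four terms of (2) are nonnegative, and the last is at least $-2K\log_2\zeta_{\max}$. Since $\theta\ge1/N$, the number of moves is polynomial. The same bounds show that $|\log a_i|$, $|\log b_j|$, $|\log\zeta|$ and $\log(1+\|\Gamma\|)$ stay below a fixed polynomial.

The tests in Moves 1–3 are rational. In Move 4, the minimum of $\phi$ is at most $\nu\le N$, so it is attained in a fixed ball of radius $2^{\mathrm{poly}(N,L)}$. The feasible set has an explicit interior point relative to the constraints on $\Omega$: add the identity to the starting point. The ellipsoid method [12] therefore solves the program within error $1/2$ in polynomial time.

Finally, round the unconstrained entries to a fixed grid of spacing $2^{-\mathrm{poly}(N,L)}$, and add a small multiple of the identity to keep $\Gamma'$ positive semidefinite. This costs at most another $1/2$ in $\phi$, and it keeps all bit lengths polynomial. ∎

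## References

[1] B. Bollobás and A. Thomason. Random graphs of small order. *Annals of Discrete Mathematics* 28, 1985.

[2] J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[3] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[4] E. Candès and T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.

[5] Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward. Completing any low-rank matrix, provably. *JMLR*, 2015.

[6] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[7] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[8] M. Fazel, H. Hindi and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

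[9] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. *COLT*, 2011.

[10] R. Ge, J. Lee and T. Ma. Matrix completion has no spurious local minimum. *NeurIPS*, 2016.

[11] A. Girão, F. Illingworth, L. Michel, E. Powierski and A. Scott. Reconstructing a point set from a random subset of its pairwise distances. *SIAM J. Discrete Math.*, 2024.

[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] H. Hamaguchi and S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. Preprint, 2024.

[14] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[15] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Math. Programming*, 1998.

[16] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023. arXiv:2308.03661.

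[17] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NeurIPS*, 2002.

[18] A. Lew, E. Nevo, Y. Peled and O. Raz. Sharp threshold for rigidity of random graphs. *Bull. London Math. Soc.*, 2023.

[19] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[20] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 1992.

[21] D. Pimentel-Alarcón, N. Boston and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. arXiv:1503.02596, 2015.

[22] M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

[23] R. Sun and Z.-Q. Luo. Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inf. Theory*, 2016. arXiv:1411.8003.

[24] S. Wang, T. Zhang and Z. Zhang. Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion. arXiv:1412.7938, 2014.

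[25] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
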